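\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=cyan]{hyperref}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\LARGE\bf Data-driven control of linear systems at the optimal convergence rate through a static finite-valued quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown discrete-time linear system whose output is measured only through a static quantizer with $M\ge2$ values. The quantizer has no memory, no clock, and no zoom variable.
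Given only $M$ and the numbers of inputs and outputs, we construct one quantizer and one controller with the following property. They drive the state to zero exponentially, from every initial state, for every noise-free, stabilizable and detectable system of any order whose transfer function is nonzero and whose unstable eigenvalues have a product of moduli less than $M$.
For each such system, the asymptotic convergence rate is the best one attainable with a known model and an arbitrary $M$-symbol encoder with memory.
For $M\ge3$, exponential convergence persists under exponentially vanishing disturbances and measurement noise. For $M=2$, no static quantizer provides this robustness for all these systems.
The level sets of our quantizer consist of infinitely many boxes, the construction is probabilistic, and no bound on the transient is claimed.
\end{abstract}

\section{Introduction}\label{sec:intro}
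Data-driven control designs feedback for an unknown system from measured trajectories \cite{Willems2005,PersisTesi2020}. When each measurement is one of $M$ symbols, the data-rate theorem limits what any design can do. Exponential convergence requires the product of the moduli of the unstable eigenvalues to be less than $M$. For a stabilizable and detectable system, this condition is also sufficient when the model is known and the encoder has memory \cite{NairEvans2003,TatikondaMitter2004}.

A fixed uniform quantizer generally does not give convergence to the origin \cite{Delchamps1990}, and there are two standard remedies. One keeps the quantizer static and gives it infinitely many values \cite{EliaMitter2001}. The other keeps finitely many values and rescales the quantizer online \cite{BrockettLiberzon2000}. Such zooming is commonly regarded as necessary under a finite data rate; see, e.g., \cite{ZamaniYang2026}.

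The same division appears for unknown systems. The designs in \cite{LiZhaoYou2024,Miller2024,Takaki2025} use static quantizers with infinitely many values. Li and Yang \cite{LiYang2026} obtain finite data rates with a time-varying state quantizer. Their design requires bounds on the system matrices and a sufficiently small quantization error during data collection, and they list the removal of these bounds and the reduction of the number of cells as future work. Zhang, Nair, Evans, and Wittenmark \cite{Zhang2006} showed that unknown parameters need not increase the minimum average data rate, in the usual setting where the coder may have memory. Other work with dynamic encoders addresses robust stabilization \cite{OkanoIshii2014} and regret \cite{Han2026}.

For known systems, simpler sensors have been studied. Sahai and Mitter \cite{SahaiMitter2006} bound the moments of a scalar system with a nearly memoryless observer whose bins carry random time-varying labels. They also let the controller signal to the observer through the plant. Yuceel, Liberzon, and Mitra \cite{Yuceel2026} use the input to localize the state from one-bit measurements.

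We ask what is lost when the model is unknown \emph{and} the sensor is a fixed map into $M$ symbols. This combination has a difficulty of its own. An adaptive quantizer can report that the state has left its range, and a controller with a model and an initial bound can guarantee that this never happens. Here neither is available. A wrong model may explain all symbols forever while the state stays far from the origin, as an example in Section~\ref{sec:ex} shows.

First, we prove that nothing is lost in the asymptotic convergence rate (Theorem~\ref{thm:main}). One static quantizer and one controller attain the optimal model-based rate for every noise-free, stabilizable and detectable system that has a nonzero transfer function and satisfies the data-rate condition. The controller uses quantized outputs only, and needs no bound on the order, the system matrices, or the initial state.

Second, we determine the alphabet size needed for robustness to exponentially vanishing noise. With $M\ge3$, the same design converges at least as fast as the slower of the optimal rate and the rate of the noise. With $M=2$, every static quantizer fails for some system in the class, even if the controller knows that system (Theorem~\ref{thm:binary}).

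These are existence results about asymptotic rates. The level sets of the quantizer are disconnected, and we claim neither Lyapunov stability nor a bound on the transient.

The proof uses random labels and signaling through the plant as in \cite{SahaiMitter2006}, list decoding in the spirit of \cite{Elias1988}, and a search over candidate controllers as in \cite{Martensson1985,FuBarmish1986}. Its main new ingredient is an experiment whose symbols certify, without a model, that the output is small (Lemma~\ref{lem:test}). It also requires a zero-error estimator that attains the data-rate bound with memoryless output measurements (Lemma~\ref{lem:est}).

Section~\ref{sec:pre} defines the problem and the quantizer and states the results. Section~\ref{sec:ddc} constructs candidate controllers and the experiment that tests them. Section~\ref{sec:stab} combines them and proves the theorems. Examples and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

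\emph{Notation:}
Write $[M]:=\{1,\dots,M\}$. Unless stated otherwise, norms, distances, and balls refer to the infinity norm $\|\cdot\|$, and balls are closed. Logarithms are to base $2$. The \emph{rate} of a sequence $\xi$ is $\rho[\xi]:=\limsup_{k\to\infty}\|\xi(k)\|^{1/k}$. The letter $c$ denotes a positive constant that may change from line to line.

\section{Problem formulation}\label{sec:pre}
Let $\Sigma=(A,B,C)$ denote the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),\qquad x(0)=x_0,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, and $y(k)\in\R^p$. We refer to $w$ and $v$ together as the noise. Only $m$ and $p$ are known. A \emph{static quantizer} is a map $q:\R^p\to[M]$, where $M\ge2$. It produces the symbols $s(k)=q(y(k))$. A \emph{controller} determines $u(k)$ from $s(0),\dots,s(k)$.

\subsection{Optimal convergence rate}\label{ssec:rate}
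For $\mu>0$, let $\cM_\mu(A):=\prod_\lambda\max\{1,|\lambda|/\mu\}$, where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. Define $\mu^*(\Sigma)$ as the infimum of all $\mu>0$ such that
\begin{equation}\label{eq:mu}
\cM_\mu(A)<M\quad\text{and}\quad|\lambda|<\mu\ \text{ for every uncontrollable or unobservable eigenvalue }\lambda.
\end{equation}
Then \eqref{eq:mu} holds for all $\mu>\mu^*(\Sigma)$. Moreover, $\mu^*(\Sigma)<1$ if and only if $\Sigma$ is stabilizable and detectable and $\cM_1(A)<M$.

\begin{dfn}
The system $\Sigma$ is \emph{admissible} if $\mu^*(\Sigma)<1$ and its transfer function $G(z):=C(zI-A)^{-1}B$ is not identically zero.
\end{dfn}

The second condition excludes only systems that are already stable. The next lemma is the classical converse \cite{NairEvans2003,TatikondaMitter2004}. We include the short argument.

\begin{lem}\label{lem:converse}
Let $w=0$ and $v=0$, and let $s(k)\in[M]$ be any Borel function of $k$ and $y(0),\dots,y(k)$. This encoder and the controller may both depend on $\Sigma$. Then $\rho[x]\ge\mu^*(\Sigma)$ for almost every $x_0$.
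\end{lem}
\begin{proof}
Fix $0<\mu<\mu^*(\Sigma)$ and $E>0$. It suffices to show that the set $\cX$ of initial states with $\|x(k)\|\le E\mu^k$ for all $k$ is null. Since \eqref{eq:mu} fails at some number larger than $\mu$, one of three cases occurs.

If $\cM_\mu(A)>M$, project $\cX$ onto the spectral subspace of $A$ for $|\lambda|>\mu$. There are at most $M^k$ input sequences before time $k$, so the projection has volume at most $cM^k\cM_\mu(A)^{-k}\to0$.
If an uncontrollable eigenvalue has $|\lambda|>\mu$, then $\cX$ lies in a proper subspace.
If an unobservable eigenvalue has $|\lambda|>\mu$, choose a real unobservable vector $\xi$ with $\|A^k\xi\|/\mu^k\to\infty$. Initial states that differ by a multiple of $\xi$ receive the same inputs. Hence $\cX$ meets each line parallel to $\xi$ at most once.
\end{proof}

\subsection{Quantization scheme}\label{ssec:quant}
For integers $i$ and $j\ge1$, define the \emph{shell} $\cS_i$ and the \emph{zone} $\cZ_{i,j}\subset\cS_i$ by
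\[
\cS_i:=\{y:2^i\le\|y\|<2^{i+1}\},\qquad
\cZ_{i,j}:=\{y:1+2^{-j-1}\le2^{-i}\|y\|<1+2^{-j}\}.
\]
Let $I_0:=0$ and $I_{l+1}:=2^{I_l}$. The number of zones used in $\cS_i$ is
\[
J(i):=\begin{cases}\max\{I_l:I_l\le i\},&i\ge0,\\ \lfloor\log|i|\rfloor,&i<0.\end{cases}
\]
Thus $J(i)\to\infty$ as $|i|\to\infty$. We will use both that $J(i)=i$ at $i=I_l$ and that $J$ then stays constant for a very long time.

Let $\omega_i$ for $i\in\Z$, and $\chi_j(\nu)$ for $j\ge1$ and $\nu\in\Z^p$, be independent and uniformly distributed on $[M]$. These \emph{labels} are drawn once and then fixed. Set $q_0(0):=1$ and, for $y\in\cS_i$,
\begin{equation}\label{eq:q0}
q_0(y):=\begin{cases}\chi_j(\lfloor2^{2j-i}y\rfloor),&y\in\cZ_{i,j}\text{ for some }j\le J(i),\\ \omega_i,&\text{otherwise},\end{cases}
\end{equation}
where the floor is taken componentwise. Each zone in use is thus divided into labeled cubes of side $2^{i-2j}$, and the rest of the shell carries one label.

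If $M=2$, let $q:=q_0$. If $M\ge3$, we separate the symbols $1$ and $2$ by a thin layer of the symbol $3$. Let $r_i:=2^{i-2J(i)-3}$. For $y\in\cS_i$, set $q(y):=3$ if $q_0(y)=1$ and $q_0$ takes the value $2$ within distance $r_i$ of $y$. At all other points, set $q:=q_0$.

The quantizer is piecewise constant on boxes, finitely many in each shell. The following properties are immediate.
\begin{enumerate}[(Q1)]
\item If $13/8<2^{-i}\|y\|<15/8$, then $q(y)=\omega_i$.
\item If $M\ge3$, $y\in\cS_i$, $q(y)=1$, and $q(y')=2$, then $\|y-y'\|>r_i$.
\item The restriction of $q$ to $\cS_i$ depends only on the $\chi_j$ and on $\omega_{i-1},\omega_i,\omega_{i+1}$.
\end{enumerate}

\subsection{Main results}\label{ssec:main}
The quantizer just defined depends only on $p$ and $M$. It attains the bound of Lemma~\ref{lem:converse} without any knowledge of the model.

\begin{thm}\label{thm:main}
Let $p\ge1$ and $M\ge2$. For almost every choice of the labels and every $m\ge1$, there is a deterministic controller with the following properties. For every admissible system with $m$ inputs and $p$ outputs, of any order, and every initial state:
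\begin{enumerate}[(a)]
\item if $w=0$ and $v=0$, then $\rho[x]\le\mu^*(\Sigma)$;
\item if $M\ge3$, $\rho[w]<1$, and $\rho[v]<1$, then $\rho[x]\le\max\{\mu^*(\Sigma),\rho[w],\rho[v]\}$.
\end{enumerate}
The same bounds hold for $\rho[u]$.
\end{thm}

The exceptional set of labels does not depend on the system, the initial state, or the noise. By Lemma~\ref{lem:converse}, equality holds in (a) for almost every $x_0$. The condition $M\ge3$ in (b) cannot be removed by choosing another quantizer.

\begin{thm}\label{thm:binary}
Let $M=2$ and $m,p\ge1$, and let $q:\R^p\to[2]$ be arbitrary. There is an admissible system for which no controller, even one designed for that system, achieves $\rho[x]<1$ for $w=0$, all $x_0$, and all $v$ with $\rho[v]<1$.
\end{thm}

The proofs are given in Sections~\ref{ssec:conv} and~\ref{ssec:binary}.

\section{Data-driven controller design}\label{sec:ddc}

\subsection{Preliminaries}\label{ssec:prelim}
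We use the following bound, which goes back to Warren \cite{Warren1968}.

\begin{lem}[{\cite[Th.~6.2.1]{Matousek2002}}]\label{lem:sign}
For each $V$ there is a constant $c_V$ such that any $N\ge1$ real polynomials of degree at most $D\ge1$ in $V$ variables take at most $c_V(DN)^V$ sign vectors in $\{-,0,+\}^N$.
\end{lem}

One input value can move a future output along a line. The next lemma shows that such a line meets every finite pattern of labels. Measured in units of its cubes, the zone $\cZ_{i,j}$ is the set
\[
\cZ_j:=\{Y:4^j+2^{j-1}\le\|Y\|<4^j+2^j\}.
\]

\begin{lem}\label{lem:pattern}
Almost surely, for each integer $K\ge1$ there is $j_0(K)$ such that the following holds for all $j\ge j_0(K)$. For every map $\pi:\{-K,\dots,K\}^p\to[M]$ and every line in $\R^p$ containing a point of norm at most $4^j$, there is $\bar\nu\in\Z^p$ within distance $1$ of the line such that the ball of radius $K$ about $\bar\nu$ lies in $\cZ_j$ and
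\[
\chi_j(\bar\nu+\nu)=\pi(\nu)\qquad\forall\nu\in\{-K,\dots,K\}^p.
\]
\end{lem}
\begin{proof}
Let $2^{j-3}>K+1$. By convexity of the norm, the line contains a segment along which the norm increases from $4^j+5\cdot2^{j-3}$ to $4^j+7\cdot2^{j-3}$. Its length is at least $2^{j-2}$. Round its endpoints to $\Z^p$. On the resulting segment, select by a fixed rule $N_j:=\lfloor(2^{j-2}-1)/(2K+2)\rfloor$ points at mutual distances at least $2K+2$, and round them to $\Z^p$.

These lattice points are within distance $1$ of the original segment. The balls of radius $K$ about them are disjoint and lie in $\cZ_j$. The probability that none of the balls carries $\pi$ is $(1-M^{-(2K+1)^p})^{N_j}$. There are at most $(4^{j+1}+1)^{2p}$ pairs of rounded endpoints and finitely many maps $\pi$. The union bound is summable in $j$, so the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Quantized data collection}\label{ssec:est}
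We first solve an auxiliary problem, in which the model is known and the controller may choose a memoryless quantizer at each time, subject to a delay. A \emph{query} is a map $f:\R^p\to[M]$. An \emph{$\eta$-answer} to $f$ at $z$ is the symbol $f(z)$ if $f$ is constant on the ball of radius $\eta$ about $z$, and is an arbitrary symbol otherwise.

\begin{lem}\label{lem:est}
Let $\mu>\mu^*(\Sigma)$ and $\varepsilon>0$. There exist $T_1>n$, $\eta>0$, and a rule that selects queries $f_t$ for $n\le t<T_1$, and then an estimate $\hat\xi$ in the reachable subspace of $(A,B)$, such that:
\begin{enumerate}[(a)]
\item $f_t$ depends only on the answers up to time $t-n$;
\item if $\|\xi\|\le1$ and the answer at each time $t$ is an $\eta$-answer to $f_t$ at $CA^t\xi$, then $\|A^{T_1}\xi-\hat\xi\|\le\varepsilon\mu^{T_1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $\gamma\in(\mu^*(\Sigma),\mu)$ that is not the modulus of an eigenvalue of $A$, and let $F:=A/\gamma$. Write $\xi=\xi_u+\xi_s$ according to the unstable and stable subspaces of $F$, and let $F_u$ be the restriction of $F$ to the former. If this subspace is trivial, take $\hat\xi=0$ and $T_1$ large. Otherwise, \eqref{eq:mu} shows that it is contained in the reachable subspace, that $(F_u,C)$ is observable, and that
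\[
\Lambda:=|\det F_u|=\cM_\gamma(A)<M.
\]

Shift time by $n$ and rescale the queries and $\eta$. We may then assume that the queries are answered at $z_t(\xi):=CF^t\xi$ for $t\ge0$, where $\xi$ lies in the image $\cX$ of the unit ball under $F^n$. For large $L$, we will use $L'\ge L$ queries to find $\xi'\in\cX$ with
\begin{equation}\label{eq:est-goal}
\|F^{L'}(\xi-\xi')\|\le2^{c\sqrt L}.
\end{equation}
Constants in this proof do not depend on $L$. The stable components $F^t\xi_s$ are uniformly bounded on $\cX$. Hence $T_1:=L'+n$ and $\hat\xi:=\gamma^{T_1}F^{L'}\xi'_u$ satisfy (b) when $L$ is large. The same boundedness and observability give
\begin{equation}\label{eq:obs}
\|F^t(\xi-\xi')\|\le c+c\max_{t\le t'<t+n}\|z_{t'}(\xi)-z_{t'}(\xi')\|\qquad\forall\xi,\xi'\in\cX,\ t\ge0.
\end{equation}

\emph{Step 1: Counting itineraries.}
For each $0\le t<L$, partition $\R^p$ into half-open unit cubes, called cells, by a translated grid. Any $n+1$ linear functionals on $\R^n$ are dependent. Therefore, for almost every choice of the translations, no $\xi$ has $z_t(\xi)$ on a grid hyperplane at $n+1$ different times. Fix such a choice. By compactness, there is $\eta\in(0,1)$ such that, for each $\xi\in\cX$, the point $z_t(\xi)$ is within $\eta$ of a grid hyperplane at no more than $n$ times.

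The \emph{itinerary} of $\xi\in\cX$ is the sequence of cells containing $z_0(\xi),\dots,z_{L-1}(\xi)$. We claim that, for every $S\subset\{0,\dots,L-1\}$,
\begin{equation}\label{eq:count}
\#\{\text{itineraries with prescribed cells at the times outside }S\}\le L^c\Lambda^{|S|}.
\end{equation}
In a basis of the unstable subspace, define
\[
Q_t:=(CF_u^t)^\top CF_u^t,\qquad W_t:=\sum_{t'=-\infty}^{t-1}Q_{t'},\qquad W':=W_L-\sum_{t\in S}Q_t.
\]
The series converges, $W_t\succ0$, and $W_t+Q_t=F_u^\top W_tF_u$. Thus, for every $P\succeq W_t$,
\[
\frac{\det(P+Q_t)}{\det P}=\det(I+Q_t^{1/2}P^{-1}Q_t^{1/2})\le\frac{\det(W_t+Q_t)}{\det W_t}=\Lambda^2.
\]
Add the terms $Q_t$, $t\in S$, to $W'$ in increasing order of $t$. Just before $Q_t$ is added, the current matrix is at least $W_t$. Hence $\det W_L\le\Lambda^{2|S|}\det W'$.

The components $\xi_u$ of all points of $\cX$ with the prescribed cells lie in a ball of radius $c\sqrt L$ for the quadratic norm defined by $W'$. Since $W_L\succeq W'$, a volume comparison covers them by at most
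\[
(2c\sqrt L+1)^n\sqrt{\det W_L/\det W'}\le L^c\Lambda^{|S|}
\]
unit balls for the norm defined by $W_L$. While $\xi\in\cX$ and $\xi_u$ stays in one such ball, each $z_t(\xi)$ varies by at most $c$. The itinerary is then determined by the signs of at most $cL$ affine functions of $\xi$, so it takes at most $L^c$ values by Lemma~\ref{lem:sign}. This proves \eqref{eq:count}.

\emph{Step 2: Reduction to a short list.}
Given a nonempty collection of at most $L$ itineraries, define the \emph{novelty} of an itinerary as the number of times at which its cell differs from the cells of all members of the collection. The set of these times, and the cells at all other times, are determined by the signs of at most $2pL^2$ affine functions of $\xi$. By Lemma~\ref{lem:sign} and \eqref{eq:count}, at most $L^c\Lambda^\sigma$ itineraries have novelty $\sigma$.

Define $f_0,\dots,f_{L-1}$ by assigning independent uniform symbols to all cells of the $L$ grids. Each itinerary then has a word in $[M]^L$. Call a sequence of itineraries a \emph{chain} if all have the same word and each one after the first has novelty at least $\sqrt L$ relative to its predecessors. A sequence with novelties $\sigma_2,\dots,\sigma_L$ has a common word with probability $M^{-\sigma_2-\dots-\sigma_L}$. The expected number of chains of length $L$ is therefore at most
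\[
L^c\Lambda^L\Bigl(L^c\sum_{\sigma\ge\sqrt L}(\Lambda/M)^\sigma\Bigr)^{L-1}.
\]
The expression in parentheses tends to zero, so this is less than $1$ for large $L$. Fix queries for which no such chain exists.

For any word that occurs, take a chain of maximal length with that word. Every itinerary with the same word has novelty less than $\sqrt L$ relative to this chain, so there are at most $2^{c\sqrt L}$ of them. The answers differ from the true word in at most $n$ places, which leaves at most $L^c$ possible words. Hence the answers determine a list of at most $N:=\lceil2^{c\sqrt L}\rceil$ itineraries that contains the true one. Choose a representative in $\cX$ for each, and let $\xi^*$ represent the true itinerary.

\emph{Step 3: Resolving the list.}
Let $D:=\lceil2\log N\rceil+1$ and $L':=L+n+nD$, so that $L'-L\le c\sqrt L$. Applying \eqref{eq:obs} at $t=L-n$ gives a number $\varrho=2^{c\sqrt L}$ with
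\[
\|F^t(\xi-\xi^*)\|\le\varrho,\qquad\|z_t(\xi)-z_t(\xi^*)\|\le\varrho,\qquad L\le t\le L'.
\]
Use constant queries for $L\le t<L+n$, which will ensure (a). For each $L+n\le t<L'$, form the union of the balls of radius $2\varrho$ about the values of $z_t$ at the representatives. Its connected components have diameter at most $4N\varrho$. Let $f_t$ be constant on each component. Since $\eta\le\varrho$, the answer is the symbol of the component containing $z_t(\xi^*)$.

If these symbols are independent and uniform, two representatives that lie in different components at $D$ or more times receive identical symbols with probability at most $2^{-D}$. Since $N^22^{-D}<1$, we can fix symbols that distinguish all such pairs.

Let $\xi'$ be any representative whose symbols agree with the answers. Then $\xi'$ and $\xi^*$ lie in different components at fewer than $D$ times. They therefore share a component throughout one of the $D$ consecutive windows of length $n$. Applying \eqref{eq:obs} on this window and propagating to time $L'$ gives $\|F^{L'}(\xi^*-\xi')\|\le2^{c\sqrt L}$. This proves \eqref{eq:est-goal}. For answers consistent with no $\xi\in\cX$, complete the rule with constant queries and $\hat\xi=0$ wherever it is undefined.
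\end{proof}

\subsection{Candidate controller synthesis}\label{ssec:cand}
We now realize these queries with the static quantizer. To pose a query, the controller moves the output to a place where $q$ looks like that query.

\begin{dfn}\label{dfn:cand}
A \emph{candidate} consists of positive integers $T,b,\theta\le R$, a vector $\bar u\in\R^m$, a set $\cU$ of systems, and, for each $e\in\Z$, a feedback law on $T$ steps called the \emph{block at level $e$}, such that:
\begin{enumerate}[(C1)]
\item $\|\bar u\|\le2^R$, and the block at level $e$ has $\|u(t)\|\le2^{e+R}$ whatever symbols it receives;
\item for systems in $\cU$, if $\|x(0)\|\le2^e$ and the noise is bounded by $2^{e-R}$, then the block at level $e$ yields $\|x(T)\|\le2^{e-b}$;
\item for systems in $\cU$, if $\|x(0)\|\le2^e$ and the noise is bounded by $2^e$, then the input $u(t)=2^{e+\theta t}\bar u$ yields $q(y(t))=\omega_{e+\theta t}$ for all $t\ge R$.
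\end{enumerate}
The \emph{speed} of the candidate is $b/T$.
\end{dfn}

\begin{lem}\label{lem:cand}
Suppose that the labels satisfy Lemma~\ref{lem:pattern}. Let $\Sigma$ be admissible, and let $\beta>0$ satisfy $2^{-\beta}>\mu^*(\Sigma)$. Then there is a candidate of speed at least $\beta$ whose set $\cU$ is an open neighborhood of $\Sigma$ among the systems of the same order.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:est} with $\mu=2^{-\beta}$ and with $\varepsilon$ such that $\|A^n\|\varepsilon\le2^{-\beta n-2}$. Let $T:=T_1+n$ and $b:=\lceil\beta T\rceil$. The estimate then satisfies
\begin{equation}\label{eq:est-final}
\|A^n(A^{T_1}\xi-\hat\xi)\|\le2^{-b-1}.
\end{equation}
Choose $\Delta=2^\kappa\le\eta/4$ with $\kappa\in\Z$, and an integer $K\ge4+\max_{t\le T}\|CA^t\|/\Delta$. Since $G\not\equiv0$, there is a least $\delta\in\{1,\dots,n\}$ with $CA^{\delta-1}B\ne0$. Choose $u_0$ such that $g:=CA^{\delta-1}Bu_0$ has norm $1$. Let $c_1:=3\|Bu_0\|$, and choose a positive integer $h$ with $4^h\ge\max\{2\|A\|,2c_1\|CA^\delta\|\}$.

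\emph{Step 1: Selecting the zones.}
The block at level $e$ uses the zones $\cZ_{i_t,j_t}$ with
\[
j_t:=j(e)+ht,\qquad i_t:=e+\kappa+2j_t,\qquad0\le t\le T.
\]
Their cubes all have side $2^e\Delta$. We need $j(e)\ge j_0(K)$ and $j_t\le J(i_t)$ for all $t$. Since $J(i)\to\infty$ as $|i|\to\infty$, the choice $j(e)=j_0(K)$ works for all but finitely many $e$. For each remaining $e$, take $j(e)=\lceil(I_l-e-\kappa)/2\rceil$ with $l$ large. Then $i_t\ge I_l$, so $J(i_t)\ge I_l\ge j_t$. Thus $j(e)$ can be chosen bounded over $e\in\Z$.

\emph{Step 2: Defining the block.}
The controller computes the nominal forced response $\bar x(t+1)=A\bar x(t)+Bu(t)$, $\bar x(0)=0$. By the choice of $\delta$, the input $u(t)=\lambda u_0$ gives
\[
C\bar x(t+\delta)=CA^\delta\bar x(t)+\lambda g
\]
regardless of later inputs. If $n\le t+\delta<T_1$, the query $f_{t+\delta}$ is known at time $t$ by Lemma~\ref{lem:est}(a), with the received symbols used as answers. Apply Lemma~\ref{lem:pattern} with $j=j_t$ and $\pi(\nu)=f_{t+\delta}(\Delta\nu)$ to the above line divided by $2^e\Delta$. This gives a lattice point $\bar\nu_t$ and a value of $\lambda$ with
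\begin{equation}\label{eq:place}
\|C\bar x(t+\delta)/(2^e\Delta)-\bar\nu_t\|\le1.
\end{equation}
Use this $\lambda$. At all other times $t<T_1$, let $u(t)=0$.

To see that Lemma~\ref{lem:pattern} applies, we show by induction that $\|\bar x(t)\|\le2c_14^{j_t-h}2^e\Delta$ for $t\le T_1$. This bound implies $\|CA^\delta\bar x(t)\|\le4^{j_t}2^e\Delta$, as the lemma requires. The selected point has norm at most $2\cdot4^{j_t}2^e\Delta$, so $|\lambda|\le3\cdot4^{j_t}2^e\Delta$. Hence $\|\bar x(t+1)\|\le2c_14^{j_t}2^e\Delta$, which is the bound at $t+1$.

The vector $\bar x(T_1)+2^e\hat\xi$ is reachable. In the last $n$ steps, apply inputs, linear in this vector, that steer it to zero in the nominal model. The estimate $\hat\xi$ takes finitely many values and $j(e)$ is bounded. Therefore $\|u(t)\|\le c_22^e$ throughout the block, with $c_2$ independent of $e$ and of the symbols.

\emph{Step 3: Contraction.}
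Since $T$ and $c_2$ do not depend on $e$, we can choose $\cU$ small and $R$ large so that the following holds. For any system in $\cU$, $\|x(0)\|\le2^e$, noise bounded by $2^{e-R}$, and inputs bounded by $c_22^e$, the state and output up to time $T$ are within $2^e\min\{\Delta,2^{-b-1}\}$ of those of the noise-free nominal system with the same initial state and inputs.

Let $\xi:=2^{-e}x(0)$, $n\le t+\delta<T_1$, and $z:=CA^{t+\delta}\xi$. Consider any $y'$ within $r_{i_t}\le2^e\Delta$ of $y(t+\delta)$, and let $Y':=y'/(2^e\Delta)$. By \eqref{eq:place}, $\|Y'-\bar\nu_t-z/\Delta\|\le3$. Thus $y'\in\cZ_{i_t,j_t}$, and $\nu:=\lfloor Y'\rfloor-\bar\nu_t$ satisfies $\|\nu\|\le K$ and $\|\Delta\nu-z\|\le\eta$. Consequently,
\[
q_0(y')=f_{t+\delta}(\Delta\nu).
\]
If $f_{t+\delta}$ is constant on the ball of radius $\eta$ about $z$, then $q_0(y')=f_{t+\delta}(z)$ for all these $y'$, and so $q(y(t+\delta))=f_{t+\delta}(z)$. The received symbols are therefore $\eta$-answers. The nominal final state is $2^eA^n(A^{T_1}\xi-\hat\xi)$, so (C2) follows from \eqref{eq:est-final}.

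\emph{Step 4: The exponential input.}
Choose $\theta$ such that $r:=2^\theta\ge4\|A\|+4$ and $G(r)\ne0$, and choose $\bar u$ with $\|G(r)\bar u\|=7/4$. Shrink $\cU$ to a bounded neighborhood in which every system $(A',B',C')$, with transfer function $G'$, has $\|A'\|\le r/2$ and $\|G'(r)\bar u-G(r)\bar u\|<1/16$. Under the conditions of (C3), the state differs from the particular solution $2^er^t(rI-A')^{-1}B'\bar u$ by at most $c2^e(r/2)^t$. Hence
\[
\|2^{-e-\theta t}y(t)-G'(r)\bar u\|\le c2^{-t}
\]
uniformly on $\cU$. After enlarging $R$, (C3) follows from (Q1), and (C1) and $T,b,\theta\le R$ hold as well.
\end{proof}

For each order $n$ and rational $\beta>0$, these neighborhoods cover the admissible systems with $\mu^*(\Sigma)<2^{-\beta}$. Extract a countable subcover for each pair $(n,\beta)$, and enumerate all resulting candidates as $\Gamma_1,\Gamma_2,\dots$. This sequence depends only on $m$ and the labels.

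\begin{rmk}
A single candidate tolerates persistent noise. Suppose that the system is known to lie in $\cU$, and that positive bounds $E_0$ on $\|x_0\|$ and $\bar w$ on the noise are known. Let $\underline e:=\lceil\log\bar w\rceil+R$. Running blocks at the levels $\max\{\lceil\log E_0\rceil-lb,\underline e\}$, $l=0,1,\dots$, gives $\|x(k)\|\le c2^{-\beta k}E_0+c\bar w$.
\end{rmk}

\subsection{Verification from quantized data}\label{ssec:test}
By (C3), a correct candidate can make the output read the labels $\omega_i$ of a prescribed sequence of shells. We show that no linear system with a much larger output, up to a certain ceiling, can reproduce a long reading. Call an integer $\ell$ \emph{clear} if $J(\ell^{13})\le\sqrt\ell$, and define the logarithm of the ceiling by
\[
H(\ell):=\begin{cases}\ell^{12},&\ell\text{ is clear},\\0,&\text{otherwise}.\end{cases}
\]

\begin{lem}\label{lem:test}
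Almost surely, for each $d\ge1$ there is $\ell_0(d)$ such that the following holds for all integers $\ell\ge\ell_0(d)$, $1\le\theta\le\ell$, and $|i|,|h|\le\ell^{12}$ with $h\ge i+\theta\ell$. Let
\[
y(t)=\Phi F^t\zeta+\tilde y(t),\qquad0\le t<\ell,
\]
where $\Phi\in\R^{p\times d}$, $F\in\R^{d\times d}$, and $\zeta\in\R^d$ are arbitrary. Assume that $\tilde y=0$ if $M=2$, and that $\|\tilde y(t)\|\le2^{h-\ell}$ if $M\ge3$. If
\[
\|y(t)\|<2^{H(\ell)}\quad\text{and}\quad q(y(t))=\omega_{i+\theta t}\qquad\forall t\in\{0,\dots,\ell-1\},
\]
then $\|y(t)\|<2^{h+3}$ for $d$ consecutive values of $t$.
\end{lem}
\begin{proof}
Fix $d,\ell,\theta,i,h$ with $\ell$ large, and write $H=H(\ell)$ and $\bar y(t):=\Phi F^t\zeta$. We may assume $h+3<H$. Call $t$ \emph{large} if $\bar y(t)\in\cS_{i'}$ for some $h+2\le i'\le H$. If the hypotheses hold and the conclusion fails, at least $\lfloor\ell/d\rfloor$ times are large. By the definitions of $J$ and $H$,
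\begin{equation}\label{eq:J-small}
J(i')\le\lfloor\sqrt\ell\rfloor,\qquad h+1\le i'\le H+1.
\end{equation}

Let $\kappa:=2\lfloor\sqrt\ell\rfloor+6$. The cubic grid of side $2^{i'-\kappa}$ partitions $\cS_{i'}$ into relatively open faces of dimensions $0,\dots,p$. The \emph{record} of $\bar y$ consists of its large times and, for each of them, the face containing $\bar y(t)$. It is determined by comparing the coordinates of all $\bar y(t)$ with the grid values of these shells. This involves at most $p\ell(2\ell^{12}+1)(2^{\kappa+2}+1)$ polynomials of degree at most $\ell+1$ in the entries of $(\Phi,F,\zeta)$. By Lemma~\ref{lem:sign}, there are at most $2^{c\sqrt\ell}$ records, with $c$ depending only on $d$ and $p$. The set of records does not depend on the labels.

Fix a record and a large time $t$, with face in $\cS_{i'}$. Let $\cY_t$ be this face if $M=2$, and its closed $2^{h-\ell}$-neighborhood if $M\ge3$. Then $y(t)\in\cY_t$. We claim that $q$ omits a symbol on $\cY_t$. If $M=2$, then $q$ is constant on the face by \eqref{eq:q0} and \eqref{eq:J-small}. If $M\ge3$, then $\cY_t$ lies in $\cS_{i'-1}\cup\cS_{i'}\cup\cS_{i'+1}$ and has diameter at most $2^{i'-\kappa+1}$. By \eqref{eq:J-small}, this is less than each of $r_{i'-1},r_{i'},r_{i'+1}$. Hence (Q2) shows that $q$ omits $1$ or $2$ on $\cY_t$.

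By (Q3), the sets $q(\cY_t)$ depend only on the $\chi_j$ and on the $\omega_{i'}$ with $i'\ge h$. The indices $i+\theta t$ are distinct and less than $h$. Thus, for a record with at least $\lfloor\ell/d\rfloor$ large times,
\[
\Pr\{\omega_{i+\theta t}\in q(\cY_t)\text{ for all large }t\}\le(1-1/M)^{\lfloor\ell/d\rfloor}.
\]
Sum over the records and over the at most $\ell(2\ell^{12}+1)^2$ choices of $(\theta,i,h)$. The result is summable in $\ell$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

From now on, the labels are fixed so that Lemmas~\ref{lem:pattern} and~\ref{lem:test} hold.

\section{Quantized feedback stabilization}\label{sec:stab}

\subsection{Quantized feedback implementation}\label{ssec:impl}
The controller keeps an integer \emph{level} $e$, initially $0$, and treats $2^e$ as a tentative bound on the state. It operates in \emph{rounds} $a=a_1,a_1+1,\dots$, where $a_1\ge2$ is at least the constant $R$ of $\Gamma_1$.

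In round $a$, it lists those candidates among $\Gamma_1,\dots,\Gamma_a$ that have $R\le a$, in order of nonincreasing speed, and starts with the first. The round consists of $a^4$ \emph{segments}. A segment uses the current candidate as follows.
\begin{enumerate}
\item \emph{Control.} Run $N:=\lfloor a^4/T\rfloor$ blocks at the levels $e,e-b,\dots,e-(N-1)b$. Let $e':=e-Nb$.
\item \emph{Test.} With $t$ counted from the end of the last block, apply $u=2^{e'+\theta t}\bar u$ for $0\le t<2a$. The segment \emph{passes} if the symbol at time $t$ is $\omega_{e'+\theta t}$ for all $a\le t<2a$. Otherwise it \emph{fails}.
\item \emph{Update.} After a pass, set the level to $e'+a^3$ and keep the candidate. After a failure, set the level to $e+a^6$ and move to the next candidate on the list, cyclically.
\end{enumerate}

A segment of round $a$ lasts between $a^4$ and $3a^4$ steps. Within it, the level falls by at most $a^5$ or rises by at most $a^6$. Hence, throughout every sufficiently late round $a$,
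\begin{equation}\label{eq:crude}
a^9/c\le k\le3a^9,\qquad-a^{10}\le e'\le e\le a^{11}.
\end{equation}

\subsection{Exponential convergence}\label{ssec:conv}
Fix a system, an initial state, and noise as in part (a) or (b) of Theorem~\ref{thm:main}. Fix a rational $\beta>0$ with
\begin{equation}\label{eq:beta}
2^{-\beta}>\max\{\mu^*(\Sigma),\rho[w],\rho[v]\}.
\end{equation}
Some candidate $\Gamma^*$ in the sequence has speed at least $\beta$ and $\Sigma\in\cU$. It is on the list in all late rounds. Constants in this subsection may depend on all these data, but not on the round. By \eqref{eq:crude} and \eqref{eq:beta}, during a segment of a late round $a$ that starts at time $k$,
\begin{equation}\label{eq:noise}
\|w\|,\ \|v\|\le2^{-\beta k-a^6}.
\end{equation}

Let $|x|_o$ be the distance from $x$ to the unobservable subspace, and define
\[
U(k):=\max\{\log|x(k)|_o,\,-\beta k\}.
\]
The level at the start of a segment is \emph{valid} if $e\ge U$. Below, $k,e,U$ denote values at the start of a segment, and $k_+,e_+,U_+$ denote values at the start of the next one. A segment of round $a$ is \emph{covered} if all outputs during its test have norm less than $2^{H(a)}$.

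\begin{lem}\label{lem:seg}
The following hold for all segments of all sufficiently late rounds $a$.
\begin{enumerate}[(a)]
\item Throughout the segment, $|x|_o$, $\|y\|$, and $\|u\|$ are at most $2^{\max\{e,U\}+ca^4}$. Moreover, $U\le ca^{11}$.
\item If the level is valid and the candidate is $\Gamma^*$, then the segment passes.
\item If the segment is covered and passes, then $U_+\le\max\{e_+,-\beta k_+\}$.
\item Suppose that the segment fails. If the level was valid, it remains valid. Otherwise,
\[
U_++\beta k_+\le U+\beta k+ca^4,\qquad U_+-e_+\le U-e-a^6/2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) By (C1), the inputs are at most $2^{e+3a^2}$. The first claim follows by iterating $|Ax+Bu+w|_o\le\|A\|\,|x|_o+\|B\|\|u\|+\|w\|$ for at most $3a^4$ steps. In particular,
\begin{equation}\label{eq:growth}
U_+\le\max\{e,U\}+ca^4.
\end{equation}
Iterating \eqref{eq:growth} and using \eqref{eq:crude} gives $U\le ca^{11}$.

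(b) Adding an unobservable vector to the state does not change the symbols, so we may assume $\|x(k)\|\le2^e$. By \eqref{eq:noise} and validity, the noise is at most $2^{e-a^6}\le2^{e'-R}$. Applying (C2) to each block shows that the state has norm at most $2^{e'}$ when the test begins. Since $R\le a$, the segment passes by (C3).

(c) Apply Lemma~\ref{lem:test} to the last $a$ outputs of the test, with
\[
d=n+1,\quad\ell=a,\quad i=e'+\theta a,\quad h=\max\{e'+2\theta a,\ \lceil-\beta k\rceil-a^5\},\quad
F=\begin{bmatrix}A&B\bar u\\0&2^\theta\end{bmatrix}.
\]
By \eqref{eq:crude}, $|i|,|h|\le a^{12}$. The term $\tilde y$ is the effect of the noise during these $a$ steps. It vanishes if $M=2$, and is at most $2^{ca-\beta k-a^6}\le2^{h-a}$ otherwise. The lemma gives $n$ consecutive outputs of norm less than $2^{h+3}$.

During the test, the inputs are at most $2^{h+a}$ and the noise is at most $2^h$. By observability modulo the unobservable subspace, $|x|_o\le2^{h+a+c}$ at the first of these $n$ times. Propagating for at most $a$ steps gives $\log|x(k_+)|_o\le h+ca$. The claim follows because, for large $a$,
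\[
e'+2\theta a+ca\le e'+a^3=e_+,\qquad\lceil-\beta k\rceil-a^5+ca\le-\beta k_+.
\]

(d) This follows from \eqref{eq:growth}, $e_+=e+a^6$, and $k_+-k\le3a^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_0:=I_l^2$ with $l$ large. The constants below do not depend on $l$. Every integer $a\in[a_0,a_0^2]$ is clear, since $a^{13}\le I_l^{52}<I_{l+1}$ gives $J(a^{13})\le I_l\le\sqrt a$. By Lemma~\ref{lem:seg}(a), the outputs in these rounds are at most $2^{ca^{11}}$, so all their segments are covered.

Let $k_0$ be the start of round $a_0$. Let $k^\dagger$ be the start of the first later segment that is not covered, with $k^\dagger=\infty$ if there is none. We first prove that
\begin{equation}\label{eq:key}
\max\{e(k),U(k)\}+\beta k\le c\,(a_0^{11}+a^8)
\end{equation}
at every segment start $k\in[k_0,k^\dagger]$, where $a$ is the round of that segment.

\emph{Case 1: The level at $k$ is not valid.}
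Let $k'\in[k_0,k]$ be the latest time that is either $k_0$ or the end of a passed segment. Let $a'$ be the round of the segment starting at $k'$. All segments between $k'$ and $k$ fail. By Lemma~\ref{lem:seg}(d), the level is not valid at any segment start in $[k',k]$. Moreover, each of these segments raises $U+\beta k$ by at most $c/(a')^2$ times the amount by which it lowers $U-e$. Since $U(k)-e(k)>0$,
\[
U(k)+\beta k\le U(k')+\beta k'+\frac{c\,(U(k')-e(k'))}{(a')^2}.
\]
If $k'=k_0$, the right-hand side is at most $ca_0^{11}$. Otherwise, Lemma~\ref{lem:seg}(c) and $U(k')>e(k')$ imply $U(k')=-\beta k'\le0$. Then $U(k')-e(k')\le(a')^{10}$ by \eqref{eq:crude}, and the right-hand side is at most $ca^8$. Thus \eqref{eq:key} holds.

\emph{Case 2: The level at $k$ is valid.}
Let $k_1\in[k_0,k]$ be the earliest segment start such that the level is valid at all segment starts in $[k_1,k]$. A single segment raises $e+\beta k$ by at most $2a^6$. Therefore
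\[
e(k_1)+\beta k_1\le c\,(a_0^{11}+a^8),
\]
by \eqref{eq:crude} if $k_1=k_0$, and by Case~1 applied to the preceding segment otherwise.

Consider the segments between $k_1$ and $k$. By Lemma~\ref{lem:seg}(b), $\Gamma^*$ fails in none of them. Hence fewer than $\tilde a$ of them fail in any round $\tilde a$, and these failures raise $e+\beta k$ by at most $2\tilde a^7$.

In a round $\tilde a$ that begins after $k_1$, the controller does not move beyond $\Gamma^*$ on the list. Every candidate it uses has $b/T\ge\beta$, so a pass changes $e+\beta k$ by
\[
-Nb+\tilde a^3+\beta(NT+2\tilde a)\le c\tilde a^3.
\]
The passes of such a round contribute at most $c\tilde a^7$. In the round containing $k_1$, each pass contributes at most $ca^4$, for a total of at most $ca^8$. Summing over the rounds proves \eqref{eq:key}.

\emph{All segments after $k_0$ are covered.}
Suppose that $k^\dagger<\infty$. Its round satisfies $a>a_0^2$, so $a_0^{11}\le a^8$. By \eqref{eq:key}, \eqref{eq:crude}, and Lemma~\ref{lem:seg}(a), the outputs in the segment starting at $k^\dagger$ satisfy
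\[
\log\|y\|\le-\beta a^9/c+ca^8<0\le H(a)
\]
when $l$ is large. That segment is then covered, a contradiction. Hence \eqref{eq:key} holds at all segment starts after $k_0$.

Since $a^8=o(k)$, \eqref{eq:key} and Lemma~\ref{lem:seg}(a) show that $|x|_o$ and $u$ have rate at most $2^{-\beta}$. In an observability decomposition, the unobservable component of $x$ is driven by the observable component, $u$, and $w$, through a matrix of spectral radius at most $\mu^*(\Sigma)$. Hence $\rho[x]\le2^{-\beta}$. The controller does not depend on $\beta$, so we may let $2^{-\beta}$ decrease to the right-hand side of \eqref{eq:beta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}\label{ssec:binary}
Suppose first that some $\tau\ne0$ lies in the closures of both level sets of $q$. Consider the admissible scalar system
\[
x(k+1)=x(k)+u_1(k),\qquad y(k)=\tau x(k)+v(k),
\]
and a controller with the stated property. Let $x$ and $s$ be its noise-free state and symbol sequences from $x_0=0$, so that $\rho[x]<1$. Choose $\tilde v(k)$ with $\|\tilde v(k)\|\le2^{-k}$ and $q(\tau+\tilde v(k))=s(k)$. The noise $v:=\tilde v-\tau x$ has $\rho[v]<1$. Under this noise, the sequence $x+1$ produces the symbols $s$ and is therefore a closed-loop trajectory. It converges to $1$, a contradiction.

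Otherwise, $q$ is locally constant on $\R^p\setminus\{0\}$. For a fixed $\tau\ne0$, the symbol $q(\tau x_1)$ then depends only on the sign of $x_1$. Consider the noise-free admissible system of order $8$ given by $y=\tau x_1$ and
\[
x_1(k+1)=\tfrac32x_1(k)+x_2(k),\qquad x_j(k+1)=x_{j+1}(k)\ \ (2\le j\le7),\qquad x_8(k+1)=u_1(k),
\]
with $x_0=(\xi,0,\dots,0)$. Given the symbols before time $8l$, the values $x_1(8l),\dots,x_1(8l+7)$ are strictly increasing affine functions of $\xi$. They take at most $17$ sign vectors. Hence at most $17^l$ symbol sequences occur before time $8l$. For each $E>0$, the set of $\xi$ with $|x_1(8l)|\le E$ is therefore covered by $17^l$ intervals of length $2E(2/3)^{8l}$. Since $(3/2)^8>17$, the trajectory is unbounded for almost every $\xi$, under any controller. \qed

\section{Examples}\label{sec:ex}
The system simulated in \cite{LiYang2026} has
\[
A=\begin{bmatrix}2&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=I.
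\]
The guarantee obtained there requires $2624$ cells per dimension in the stabilization stage. The eigenvalues are $(1\pm\sqrt5)/2$ and the system is controllable, so it is admissible for $M=2$. Without noise, Theorem~\ref{thm:main} gives the optimal rate $\mu^*=(1+\sqrt5)/4\approx0.809$ from a static one-bit sensor, with no prior bounds. This comparison concerns alphabet size and asymptotic rate only. Our controller may have a very large transient.

A scalar example shows why a static quantizer can replace zooming, and why verification is needed. Let $x(k+1)=4x(k)+u(k)$ and $y=x$. For $y\in[2^i,2^{i+1})$, let the sensor report the three binary digits after the leading one, that is, $s=\lfloor8(2^{-i}y-1)\rfloor$. Suppose that $x_0\in[1,2)$, and apply
\[
u(k)=-2^{-k-1}(7+s(k)).
\]
If $x(k)\in2^{-k}[1,2)$, then $4x(k)\in2^{-k-1}[8+s(k),9+s(k))$, and hence $x(k+1)\in2^{-k-1}[1,2)$. The state itself plays the role of the zoom variable, and the rate $1/2$ is optimal for $M=8$.

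Now apply the same sensor and controller to $x(k+1)=x(k)+u(k)$ with $x_0=71$. The trajectory is $x(k)=64+7\cdot2^{-k}$, and every symbol is $0$. These are also the symbols of the trajectory $x(k)=2^{-k}$ of the first system. The data never contradict the wrong model, although the state tends to $64$. The labels $\omega_i$ and the tests of Section~\ref{ssec:impl} exclude this behavior.

\section{Conclusion}\label{sec:end}
For noise-free admissible linear systems, the optimal convergence rate under an $M$-symbol constraint requires neither a model nor an adjustable sensor. One static quantizer and one controller attain it for all such systems with given numbers of inputs and outputs. Three symbols are necessary and sufficient for exponential convergence over this class to survive exponentially vanishing noise.

Three questions remain open: whether a model-free controller can keep the state bounded under persistent noise of unknown size with a static quantizer, how small the transient can be made, and whether the random labels and the search over candidates can be replaced by explicit and efficient constructions.

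\end{document}
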